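# Minimizing the total error of gradient compression online, for every message format

Claude

*Autonomous unpublished manuscript*

## Abstract

Under error feedback, compression enters the standard convergence bound of SGD through the *total error*, the sum of the squared residuals over training. Sahu et al. proposed minimizing it under a communication budget for the whole run. They considered this problem intractable and solved a version for sparsifiers in which the feedback is removed.

We treat the problem with feedback. We give a deterministic online compressor whose total error is within a factor $1+\varepsilon$ of the best clairvoyant compressor, using $O(\varepsilon^{-7}\log T)$ times its budget over $T$ iterations. This holds for every gradient sequence and every scale-invariant, subadditive message cost, including sparsity and rank. The constants do not depend on the dimension or the cost, and the factor $\log T$ is necessary for each such cost. The compressor uses $O(1)$ thresholding operations per iteration on average. For smooth convex losses and budgets above an explicit floor, the guarantee holds against clairvoyant training runs that generate their own gradients. Finally, when the error is measured by its largest spectral norm, singular value hard-thresholding uses nearly the optimal total rank, with no logarithmic factor, given constant-factor slack in the error.

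## 1 Introduction

Distributed training is often limited by the exchange of gradients. Workers therefore send cheap messages, such as sparse vectors [3] or low-rank matrices [6], and carry the unsent part into the next iteration. This is *error feedback* (EF) [2].

Sahu et al. [1] observed that the convergence bound of EF-SGD depends on the compressor only through the total error $\sum_t\|e_t\|^2$. They asked for the sparsifier that minimizes it under one budget for the entire run. Two dependencies make this hard: each message changes all later residuals, and it also changes all later gradients. They removed both by fixing the inputs of the compressor, and proved that a hard threshold is then optimal.

That conclusion does not survive feedback. On a one-dimensional example (§4.2), every fixed threshold loses a factor $\sqrt T$ in error or in communication. The original question therefore remains: *can a compressor that sees only the past attain the least total error that a budget allows?*

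We show that it can, up to a factor $1+\varepsilon$ in error and a logarithmic factor in budget. Our answer is not specific to sparsity. We reduce the problem with feedback to thresholding single vectors, for any message format. This matters for low-rank messages, where the problem does not split into coordinates and the optimal compressor may use different singular vectors at every iteration.

Our contributions are the following.

(*i*) **Near-optimal total error for every format (§5.1–5.2).** Suppose some sequence of messages, chosen in hindsight, has cost $K$ and total error $E$. Our *multiscale threshold* compressor attains error $(1+\varepsilon)E$ at cost $O(\varepsilon^{-7}K\log T)$. The logarithm is necessary even for randomized compressors that may lose any constant factor in error (§4.3).

(*ii*) **Comparison with other training runs (§5.3).** For smooth convex losses we restore the second dependency too. The competitor may know all future samples and steer its own iterates.

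(*iii*) **Absolute low-rank compressors (§5.4).** Sahu et al. suggested developing low-rank counterparts of the hard threshold. We prove that two such compressors are within constant factors of the clairvoyant optimum in spectral norm, for all matrix sizes and horizons.

## 2 Related work

**Error feedback** was analyzed in [3, 4, 5]. Later work gives worst-case lower bounds for classes of compressors [11] and tight rates for specific EF methods [10]. These results take the compressor class as given. We compare with the best use of a budget on each instance.

**Adaptive compression.** Danilova and Gorbunov [7] and Lu et al. [8] extend the convergence theory of hard thresholds. ACCORDION [9] varies the compression level during training. To our knowledge, no earlier compressor has been shown to approximate the optimal total error with feedback.

**Online tracking.** Yi and Zhang [12] track a vector within a fixed radius and count messages, with competitive ratios that grow with the dimension. Bienkowski and Schmid [13] track an integer signal, paying a fixed charge per update plus a penalty for error. Theirs is the closest model to ours, and our lower bound adapts their multiscale construction. Usami [14] proves lower bounds when an update must equal the current observation. Mhaisen and Iosifidis [16] bound dynamic regret with a fixed charge per switch, with additive terms polynomial in $T$. In all these models, the cost of an update ignores its sparsity or rank. Ghashami et al. [15] threshold singular values to track covariance matrices, with worst-case communication bounds.

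**Techniques.** Multiscale thresholding goes back to Donoho and Johnstone [17] and was used online in [18]. Adding up one online learner per temporal feature follows Zhang et al. [19]. Our learners take composite gradient steps [20], and their regret bound is of the variation type introduced in [21]. We use atomic norms [25] and Maurey's sampling argument [22], with probabilities like those of [23, 24].

## 3 Background on error-feedback SGD

There are $n$ workers. At iteration $t=0,\dots,T-1$, worker $i$ draws a sample loss $l_{i,t}$, computes $g_{i,t}=\nabla l_{i,t}(x_t)$, and sends a message $\Delta_{i,t}\in\mathbb R^d$. With $e_{i,0}=0$ and step-size $\gamma$,
$$e_{i,t+1}=e_{i,t}+\gamma g_{i,t}-\Delta_{i,t},\qquad x_{t+1}=x_t-\frac1n\sum_i\Delta_{i,t}.\tag{1}$$
A compressor is *online* if $\Delta_{i,t}$ depends only on $g_{i,0},\dots,g_{i,t}$ and its own random choices.

The following bound motivates the objective; our proofs do not use it. Let $n=1$, and let the expected loss $f$ be $L$-smooth with minimum $f^\star$. Suppose the gradients are unbiased with conditional variance at most $M\|\nabla f(x_t)\|^2+\sigma^2$, and $\gamma\le1/(2L(M+1))$. Then [1, Theorem 1], following [4, 5], gives
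$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4(f(x_0)-f^\star)}{\gamma T}+2\gamma L\sigma^2+\frac{2L^2}{T}\sum_{t<T}\mathbb E\|e_{t+1}\|^2 .$$

### 3.1 Assumptions

**Assumption 1 (Message format).** Sending $x$ costs $c(x)$, where $c:\mathbb R^d\to[0,\infty)$ is lower semicontinuous and
$$c(0)=0,\qquad \min_{x\ne0}c(x)=1,\qquad c(\alpha x)=c(x)\ \ (\alpha\ne0),\qquad c(x+y)\le c(x)+c(y).$$
We write $D=\sup_x c(x)$ for the cost of a dense message. It is finite by subadditivity.

Examples are the number of nonzero entries, the rank of a matrix, the number of layers sent, and the least number of terms in a representation by a finite spanning dictionary. Weighted sums of such costs over layers also qualify. As in [1], sending a real coefficient has a fixed cost; we do not count its bits.

Assumption 1 holds throughout. The next assumption is used only in §5.3.

**Assumption 2 (Smooth convex samples).** Every $l_{i,t}$ is convex and $L$-smooth, and $\gamma\le1/L$.

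## 4 A communication complexity model with feedback

Fix a worker. Its *stream* is $S_t=\gamma\sum_{s\le t}g_s$, and its messages form the *path* $Y_t=\sum_{s\le t}\Delta_s$. By (1), $e_{t+1}=S_t-Y_t$. For any path $Z$, with $Z_{-1}=0$, define
$$\operatorname{err}(Z)=\sum_{t<T}\|S_t-Z_t\|^2,\qquad \operatorname{cost}(Z)=\sum_{t<T}c(Z_t-Z_{t-1}).$$
The benchmark is
$$\operatorname{OPT}(K)=\inf\{\operatorname{err}(Z):\operatorname{cost}(Z)\le K\}.$$
The infimum ranges over all messages, chosen with knowledge of the whole stream. It covers every schedule of sparsity levels, ranks or thresholds.

### 4.1 A static approximation problem

Each format defines two norms:
$$|x|_1=\inf\Big\{\sum_j\sqrt{c(v_j)}\,\|v_j\|:\ x=\sum_jv_j\Big\},\qquad |x|_\infty=\sup_{v\neq0}\frac{\langle x,v\rangle}{\sqrt{c(v)}\,\|v\|}.$$
The infimum is over finite decompositions. Directly from the definitions, these norms are dual to each other and
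$$\|x\|\le|x|_1\le\sqrt{c(x)}\,\|x\|.\tag{2}$$
The format also defines two thresholding maps:
$$\operatorname{Hard}_\lambda(x)\in\arg\min_z\ \|x-z\|^2+\lambda^2c(z),\qquad \operatorname{Soft}_\lambda(x)=\arg\min_z\ \tfrac12\|x-z\|^2+\lambda|z|_1 .$$
Ties are broken by a fixed rule. For sparsity, the norms are $\ell_1$ and $\ell_\infty$, and the maps threshold entries at $\lambda$. For rank, they are the nuclear and spectral norms, and the maps threshold singular values. Our compressor accesses the format only through these maps.

### 4.2 A fixed threshold is far from optimal

Let $d=1$ and $T=m^2$. Take $S_t=(-1)^t$ for $t<m$, and $S_t=1$ afterwards. One message at time $m$ gives $\operatorname{OPT}(1)\le m$.

Consider the EF compressor that sends the residual whenever its magnitude is at least $\lambda$. If $\lambda\le1$, it sends at least $m$ messages. If $\lambda>1$, it sends nothing and has error $m^2$. Either way it loses a factor $\sqrt T$. The size of a residual does not reveal whether it will persist.

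### 4.3 A logarithmic overhead is necessary

**Theorem 1 (Lower bound).** Fix any format, a real $b\ge1$, and integers $K\ge1$ and $T\ge2K$. There are a number $E$ and a random stream with $\operatorname{OPT}(K)\le E$ always, such that every randomized online compressor with $\mathbb E\operatorname{err}(Y)\le bE$ has
$$\mathbb E\operatorname{cost}(Y)\ge\frac K4\left\lfloor\frac{\log(T/2K)}{\log\lceil16b\rceil}\right\rfloor .$$

All proofs are in the appendices.

## 5 Multiscale thresholding and its guarantees

### 5.1 The compressor

Round $T$ up to a power of two and let $J=1+\log_2T$. A *dyadic interval* is a set of times $I=[k\ell,(k+1)\ell)\subseteq[0,T)$, where $\ell=|I|$ is a power of two. For vectors $y=(y_I)$ indexed by dyadic intervals, put
$$(\Psi y)_t=\sum_{I\ni t}|I|^{-1/2}y_I .$$
The path $\Psi y$ can be transmitted by adding each term when its interval starts and removing it when the interval ends. Hence
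$$\operatorname{cost}(\Psi y)\le2\sum_Ic(y_I).\tag{3}$$

To do this online, we need coefficients that are known when their intervals start. Extend a sequence $X$ by zero to negative times. For $I=[s,s+\ell)$, let $m_I(X)$ be the mean of $X_t$ over $s-\ell<t\le s$. Define
$$a_I(X)=\sqrt{|I|}\,\big(m_I(X)-m_{\hat I}(X)\big),$$
where $\hat I$ is the dyadic parent of $I$, and $m_{\hat I}=0$ for $I=[0,T)$. Then $a_I(X)$ is known at time $s$. Since $m_{\{t\}}(X)=X_t$, telescoping gives
$$X=\Psi a(X).\tag{4}$$

**Algorithm 1 (Multiscale threshold).** The parameters are $\lambda>0$ and $\delta\in(0,\frac12]$. Let $G\ge4$ be the least power of two with $\log_2G\le\delta^2G$, so $G=O(\delta^{-3})$. Cut each dyadic $I$ with $|I|\ge G$ into $G$ consecutive equal pieces $I_1,\dots,I_G$. At time $t$, after observing $S_t$:

1. **Pilot.** For each dyadic $I$ starting at $t$, set $p_I=\operatorname{Hard}_\lambda(a_I(S))$.

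2. **Corrector.** For each piece $I_b$ starting at $t$, compute $z_{I,b}$ from the recursion
$$z_{I,1}=0,\qquad z_{I,b+1}=\operatorname{Soft}_{\lambda/G}\Big(z_{I,b}+\frac{h_{I,b}}{\delta}\Big),\qquad h_{I,b}=|I|^{-1/2}\sum_{s\in I_b}\rho_s .$$
Then set
$$U_t=\sum_{(I,b):\,t\in I_b}|I|^{-1/2}z_{I,b},\qquad w_t=\operatorname{Soft}_{\delta\lambda/\sqrt G}\big(S_t-(\Psi p)_t-U_t\big),$$
$$\rho_t=S_t-(\Psi p)_t-U_t-w_t .$$

3. **Rounding.** For each dyadic $Q$ starting at $t$, let $y_Q=z_{I,b}/\sqrt G$ if $Q$ is a piece $I_b$, and $y_Q=0$ otherwise. If $Q=\{t\}$, add $w_t$ to $y_Q$. Set $q_Q=\operatorname{Hard}_\mu(y_Q)$, where $\mu=\delta^3\lambda/\sqrt G$.

4. **Message.** Set $Y_t=(\Psi(p+q))_t$ and send $Y_t-Y_{t-1}$.

The pilot handles changes of arbitrary size. What remains of any good competitor then lies in a ball of the norm $\sum_I|\cdot|_1$. That ball is convex, so the corrector can compete with it while keeping the leading constant in the error near one. The correction $U+w=\Psi y$ may be expensive to send, but rounding makes it cheap.

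There are fewer than $2T$ dyadic intervals, and each is a piece of at most one other. The algorithm therefore uses $O(T)$ thresholding operations in total. It stores $O(\log T)$ vectors.

### 5.2 Guarantee for every gradient sequence

**Theorem 2 (Main theorem).** There are universal constants $C_0,C\ge1$ with the following property. Let $\varepsilon\in(0,\frac12]$ and $\tau>0$, and put $A=C\varepsilon^{-7}J$. Run Algorithm 1 with $\delta=\varepsilon/C_0$ and $\lambda^2=\tau/J$. For every format, every stream of length at most $T$, and every path $Z$,
$$\operatorname{err}(Y)\le(1+\varepsilon)\operatorname{err}(Z)+\varepsilon\tau\operatorname{cost}(Z),\qquad \operatorname{cost}(Y)\le A\Big(\operatorname{cost}(Z)+\frac{\operatorname{err}(Z)}\tau\Big).$$
In particular, if $E,K>0$ satisfy $\operatorname{OPT}(K)\le E$, then $\tau=E/K$ gives
$$\operatorname{err}(Y)\le(1+2\varepsilon)E,\qquad \operatorname{cost}(Y)\le2AK .$$

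**Remark 1.** The algorithm is deterministic. The theorem therefore applies to the stream that it actually encounters in training, including on non-convex losses. It needs no bound on gradients, noise or heterogeneity.

**Remark 2.** As with the threshold in [1], the best $\tau$ depends on the instance. Appendix C finds it online at the price of one more logarithmic factor in communication.

**Remark 3.** Lower semicontinuity serves only to make $\operatorname{Hard}_\lambda$ well defined. Without it, take any $z$ whose objective exceeds the infimum $\phi$ by at most $\min\{\lambda^2,\phi\}$. This changes only the constants in Lemmas 1 and 4. Theorem 2 thus also covers tensor rank and sparse-plus-low-rank messages, although thresholding may then be computationally hard.

### 5.3 Guarantee against other training runs

A different compressor would visit different iterates and see different gradients. Call any solution of (1) a *run*. Its total error and communication per worker are
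$$\mathcal E=\frac1n\sum_{i}\sum_{t<T}\|e_{i,t+1}\|^2,\qquad \mathcal K=\frac1n\sum_{i}\sum_{t<T}c(\Delta_{i,t}).$$

**Theorem 3 (Closed loop).** Let Assumption 2 hold, and let each worker use Algorithm 1 as in Theorem 2. Consider any other run with the same $x_0$, step-size and sample losses, with values $\mathcal E'$ and $\mathcal K'$. Put $\mathcal K^+=\mathcal K'+20\gamma LTD/\varepsilon$. Then
$$\mathcal E\le(1+2\varepsilon)\big(\mathcal E'+\varepsilon\tau\mathcal K^+\big),\qquad \mathcal K\le2A\big(\mathcal K^++\mathcal E'/\tau\big).$$

Let $\mathcal E^\star(K)$ be the infimum of $\mathbb E\,\mathcal E'$ over all rules with $\mathbb E\,\mathcal K'\le K$. A rule may use all past and future samples of all workers. For one worker and sparse messages, these rules include every sparsifier that is feasible in the original problem of [1, §4.2]. Taking expectations in Theorem 3 gives the following.

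**Corollary 1.** Let Assumption 2 hold, $K\ge20\gamma LTD/\varepsilon$ and $0<\mathcal E^\star(K)<\infty$. With $\tau=\mathcal E^\star(K)/K$,
$$\mathbb E\,\mathcal E\le(1+2\varepsilon)^2\,\mathcal E^\star(K),\qquad \mathbb E\,\mathcal K\le6AK .$$

**Remark 4.** Uncompressed training sends $T$ dense messages. For fixed problem parameters and $\varepsilon$, the floor on $K$ is $O(\sqrt T)$ dense messages at the convex step-size $\gamma=O(T^{-1/2})$. It is polylogarithmic in $T$ at the strongly convex step-size $\gamma=\tilde O(1/T)$.

### 5.4 Absolute low-rank compressors

An absolute compressor keeps the residual below a fixed bound at every iteration [1]. For this requirement, low-rank compression needs neither multiple scales nor a logarithmic overhead.

Let $c$ be the rank, and let $S_t-Y_{t-1}=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition of the error-corrected update.

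**Theorem 4 (Singular value thresholding).** Suppose some path $Z$ with $\operatorname{cost}(Z)\le K$ satisfies $\|S_t-Z_t\|_{\rm op}\le\kappa$ for all $t$. Both rules below keep $\|S_t-Y_t\|_{\rm op}\le\lambda$.

(*i*) If $\lambda>4\kappa$, sending $\Delta_t=\sum_{\sigma_j\ge\lambda}\sigma_ju_jv_j^\top$ gives
$$\operatorname{cost}(Y)\le\frac{\lambda}{\lambda-4\kappa}\,K .$$

(*ii*) If $\lambda>\kappa$, sending $\Delta_t=\sum_{\sigma_j\ge\lambda}(\sigma_j-\kappa)u_jv_j^\top$ gives
$$\operatorname{cost}(Y)\le\Big(1+16\,\frac{(\lambda+\kappa)^2}{(\lambda-\kappa)^2}\Big)K .$$

Thus rule (*i*) uses at most $1+\varepsilon$ times the optimal total rank if its error bound is $O(1/\varepsilon)$ times larger. Rule (*ii*) matches the error bound up to $1+\varepsilon$ with $O(\varepsilon^{-2})$ times the rank.

## 6 Conclusion

For every message format, thresholding single vectors suffices to approach the clairvoyant total error under feedback. The necessary and sufficient overhead in communication is logarithmic in the horizon.

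Several questions remain. We have not determined the right dependence on $\varepsilon$. Our constants are large, and we make no empirical claims. The comparison with other training runs uses convexity and a floor on the budget, and we do not know how far either can be relaxed.

## Appendix A. Notation

The norm $\|\cdot\|$ is Euclidean, and Frobenius for matrices. For sequences, $\langle X,X'\rangle=\sum_t\langle X_t,X'_t\rangle$ and $\|X\|^2=\langle X,X\rangle$. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The symbols $\lesssim$ and $O(\cdot)$ hide only universal constants.

## Appendix B. Analysis

### B.1 Overview

Section B.2 collects facts about thresholding, the multiscale transform and a single learner. Section B.3 proves Theorem 2. Sections B.4, B.5 and B.6 prove Theorems 3, 4 and 1, respectively.

### B.2 Technical results

**Lemma 1 (Thresholding).** Let $q=\operatorname{Hard}_\lambda(y)$, $r=y-q$ and $w=\operatorname{Soft}_\lambda(y)$. Then:

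(a) $|r|_\infty\le\lambda$;

(b) $c(q)\le2|y|_1/\lambda$ and $|r|_1\le5|y|_1$;

(c) $|y-w|_\infty\le\lambda$ and $\langle y-w,w\rangle=\lambda|w|_1$.

*Proof.* (a) Comparing $q$ with $q+\alpha v$ gives $\|r\|^2\le\|r-\alpha v\|^2+\lambda^2c(v)$. Minimizing over $\alpha$ gives $\langle r,v\rangle^2\le\lambda^2c(v)\|v\|^2$.

(b) Write $y=\sum_jv_j$ with $v_j\ne0$, and let $s=\sum_j\sqrt{c(v_j)}\|v_j\|$. Let $\xi_j$ be independent Bernoulli variables with means
$$\pi_j=\min\Big\{1,\frac{\|v_j\|}{\lambda\sqrt{c(v_j)}}\Big\},$$
and put $u=\sum_j\xi_jv_j/\pi_j$. Then $\mathbb Eu=y$, and
$$\mathbb E\,c(u)\le s/\lambda,\qquad \mathbb E\|y-u\|^2=\sum_j(\pi_j^{-1}-1)\|v_j\|^2\le\lambda s,\qquad \mathbb E|u|_1\le s .$$
Comparing $q$ with $u$ gives $\|r\|^2+\lambda^2c(q)\le2\lambda s$. Hence $c(q)\le2s/\lambda$, and
$$\mathbb E\,c(u-q)\le3s/\lambda,\qquad \mathbb E\|u-q\|^2=\mathbb E\|u-y\|^2+\|r\|^2\le3\lambda s .$$
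By (2) and Cauchy–Schwarz, $\mathbb E|u-q|_1\le3s$. Therefore $|r|_1\le\mathbb E|y-u|_1+\mathbb E|u-q|_1\le5s$. Take the infimum over decompositions.

(c) This is the optimality condition $y-w\in\lambda\,\partial|w|_1$. ∎

**Lemma 2 (Multiscale transform).** For every path $Z$, sequence $X$ and family $r=(r_I)$:

(a) $\sum_Ic(a_I(Z))\le3J\operatorname{cost}(Z)$;

(b) $\sum_I\|a_I(X)\|^2\le125\|X\|^2$;

(c) $\|\Psi r\|^2\le7\max_I|r_I|_\infty\sum_I|r_I|_1$.

*Proof.* For $I=[s,s+\ell)$, let $N(I)=(s-3\ell,s]$. For each $\ell$, a time belongs to at most three such windows.

For the root $I=[0,T)$, we have $a_I(X)=X_0/\sqrt T$. For any other $I$, the parent starts at $s$ or $s-\ell$. So $a_I(X)=\sum_t\varphi_I(t)X_t$, where $\varphi_I:\mathbb Z\to\mathbb R$ is supported in $N(I)$, is constant on each third of $N(I)$, and satisfies
$$\sum_t\varphi_I(t)=0,\qquad \max_t|\varphi_I(t)|\le\ell^{-1/2},\qquad \sum_t|\varphi_I(t)|\le2\ell^{1/2}.$$

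(a) Since the weights sum to zero, $a_I(Z)$ is a linear combination of the increments $Z_t-Z_{t-1}$ with $t\in N(I)$. The same is true for the root. Apply Assumption 1 and sum over the $J$ lengths.

(b) For non-root intervals with $|I|\le|I'|$, we have $|\langle\varphi_I,\varphi_{I'}\rangle|\le2\sqrt{|I|/|I'|}$. We count the nonzero inner products.

- Given $I$ and a length $\ell'\ge|I|$, at most six windows $N(I')$ with $|I'|=\ell'$ meet $N(I)$.
- Given $I'$ and a length $\ell<|I'|$, the inner product vanishes unless $N(I)$ contains one of the at most four jumps of $\varphi_{I'}$. This leaves at most twelve intervals $I$ of length $\ell$.

Every row of the Gram matrix thus has absolute sum at most $36\sum_{j\ge0}2^{-j/2}<124$. This bounds its spectral norm. Apply the bound to each coordinate of $X$ and add the root term.

(c) Two dyadic intervals are nested or disjoint, so
$$\|\Psi r\|^2\le2\sum_I\sum_{I'\supseteq I}\sqrt{|I|/|I'|}\;|r_I|_1\,|r_{I'}|_\infty .$$
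Finally, $2\sum_{j\ge0}2^{-j/2}<7$. ∎

The next lemma bounds the regret of one learner by the *variation* of its inputs. A bound in terms of their size would lose a factor $J$ when summed over scales.

**Lemma 3 (One learner).** Let $G\ge4$, and let $h_1,\dots,h_G$ be any vectors with mean $\bar h$. Define $z_1=0$ and $z_{b+1}=\operatorname{Soft}_{\lambda/G}(z_b+h_b/\delta)$. For every $v$,
$$\sum_{b=1}^G\langle h_b,v-z_b\rangle+\frac{\delta\lambda}G\sum_{b=1}^G|z_b|_1\le\delta\lambda|v|_1+\delta\|v\|^2+\frac1{2\delta}\sum_{b=1}^G\|h_b-\bar h\|^2 .$$

*Proof.* The point $z_{b+1}$ minimizes the $\delta$-strongly convex function
$$z\mapsto-\langle h_b,z\rangle+\frac{\delta\lambda}G|z|_1+\frac\delta2\|z-z_b\|^2 .$$
Hence, for every $u$,
$$\begin{aligned}\langle h_b,u-z_b\rangle+\frac{\delta\lambda}G|z_{b+1}|_1\le{}&\frac{\delta\lambda}G|u|_1+\frac\delta2\big(\|u-z_b\|^2-\|u-z_{b+1}\|^2\big)\\&+\langle h_b,z_{b+1}-z_b\rangle-\frac\delta2\|z_{b+1}-z_b\|^2 .\end{aligned}$$
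By Young's inequality, the second line is at most $\langle\bar h,z_{b+1}-z_b\rangle+\|h_b-\bar h\|^2/(2\delta)$. Write $z=z_{G+1}$ and $V=\sum_b\|h_b-\bar h\|^2$. Summing over $b$ gives
$$\sum_{b=1}^G\langle h_b,u-z_b\rangle+\frac{\delta\lambda}G\Big(\sum_{b=1}^G|z_b|_1+|z|_1\Big)\le\delta\lambda|u|_1+\frac\delta2\big(2\langle u,z\rangle-\|z\|^2\big)+\langle\bar h,z\rangle+\frac V{2\delta}.$$
Choose $u=v+z/G$. The term $\langle\bar h,z\rangle$ then appears on both sides and cancels. The term in $|z|_1$ also cancels, because $|u|_1\le|v|_1+|z|_1/G$. Finally, $G\ge4$ gives
$$2\langle u,z\rangle-\|z\|^2\le2\langle v,z\rangle-\tfrac12\|z\|^2\le2\|v\|^2 .\qquad∎$$

### B.3 Proof of Theorem 2

Fix a path $Z$ and write
$$E=\operatorname{err}(Z),\qquad K=\operatorname{cost}(Z),\qquad F=E+\lambda^2JK=E+\tau K .$$
If the stream is shorter than $T$, extend both $S$ and $Z$ by the last value of $Z$. This changes neither $E$, nor $K$, nor the earlier messages. We may therefore assume that the stream has length $T$.

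Let $v_I=a_I(Z)-p_I$. By (4), $Z=\Psi p+\Psi v$.

**Lemma 4 (Pilot).**
$$\lambda^2\sum_Ic(p_I)+\sum_I\|v_I\|^2+\lambda\sum_I|v_I|_1\lesssim F .$$

*Proof.* Comparing $p_I$ with $a_I(Z)$ gives
$$\|a_I(S)-p_I\|^2+\lambda^2c(p_I)\le\|a_I(S-Z)\|^2+\lambda^2c(a_I(Z)).$$
By Lemma 2(a,b), the right sides sum to $O(F)$. Since $v_I=(a_I(S)-p_I)-a_I(S-Z)$, we get $\sum_I\|v_I\|^2\lesssim F$. Since $c(v_I)\le c(a_I(Z))+c(p_I)$, we get $\lambda^2\sum_Ic(v_I)\lesssim F$. By (2), $2\lambda|v_I|_1\le\lambda^2c(v_I)+\|v_I\|^2$, which bounds the last sum. ∎

**Lemma 5 (Corrector).**
$$\|\rho\|^2\le E+O(\delta F),\qquad \sum_Q|y_Q|_1\lesssim\frac{\sqrt G\,F}{\delta\lambda}.$$

*Proof.* We have $S-Z=\rho+(U+w-\Psi v)$. Expand the squared norm and drop the square of the bracket:
$$\tfrac12\|\rho\|^2+\langle\rho,w\rangle\le\tfrac12E+\langle\rho,\Psi v-U\rangle .\tag{5}$$
By Lemma 1(c),
$$|\rho_t|_\infty\le\frac{\delta\lambda}{\sqrt G},\qquad \langle\rho,w\rangle=\frac{\delta\lambda}{\sqrt G}\sum_t|w_t|_1 .\tag{6}$$
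The last term of (5) equals
$$\sum_{|I|<G}|I|^{-1/2}\sum_{t\in I}\langle\rho_t,v_I\rangle+\sum_{|I|\ge G}\sum_{b=1}^G\langle h_{I,b},v_I-z_{I,b}\rangle .$$
By (6), each interval with $|I|<G$ contributes at most $\delta\lambda|v_I|_1$. Apply Lemma 3 to each interval with $|I|\ge G$. The definition of $y$ gives
$$\sum_Q|y_Q|_1\le G^{-1/2}\sum_{I,b}|z_{I,b}|_1+\sum_t|w_t|_1 .$$
Combining these facts,
$$\tfrac12\|\rho\|^2+\frac{\delta\lambda}{\sqrt G}\sum_Q|y_Q|_1\le\tfrac12E+\delta\sum_I\big(\lambda|v_I|_1+\|v_I\|^2\big)+\frac1{2\delta}\sum_{|I|\ge G}V_I,\tag{7}$$
where $V_I=\sum_b\|h_{I,b}-\bar h_I\|^2$ and $\bar h_I$ is the mean of the $h_{I,b}$.

It remains to bound $\sum_IV_I$. Let $\Pi_\ell$ be the orthogonal projection that averages a sequence over each dyadic interval of length $\ell$. The vectors $h_{I,b}$ and $\bar h_I$ equal $\sqrt{|I|}/G$ times the means of $\rho$ on $I_b$ and on $I$, respectively. The projections are nested, so
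$$\sum_{|I|=\ell}V_I=\frac1G\|\Pi_{\ell/G}\rho-\Pi_\ell\rho\|^2=\frac1G\big(\|\Pi_{\ell/G}\rho\|^2-\|\Pi_\ell\rho\|^2\big).$$
Summing over $\ell=G,2G,\dots,T$ leaves at most $\log_2G$ positive terms. Thus
$$\sum_IV_I\le\frac{\log_2G}G\|\rho\|^2\le\delta^2\|\rho\|^2 .$$
Substituting this and Lemma 4 in (7) gives
$$(1-\delta)\|\rho\|^2+\frac{2\delta\lambda}{\sqrt G}\sum_Q|y_Q|_1\le E+O(\delta F).$$
Both claims follow, since $\delta\le\frac12$ and $E\le F$. ∎

*Completing the proof.* Let $r_Q=y_Q-q_Q$. By Lemma 1(a,b), Lemma 2(c) and Lemma 5,
$$\|\Psi r\|^2\le35\mu\sum_Q|y_Q|_1\lesssim\delta^2F,\qquad \sum_Qc(q_Q)\le\frac2\mu\sum_Q|y_Q|_1\lesssim\frac{GF}{\delta^4\lambda^2}.$$
Since $\Psi y=U+w$, we have $S-Y=\rho+\Psi r$. Lemma 5 also gives $\|\rho\|\lesssim\sqrt F$. Hence
$$\operatorname{err}(Y)\le\big(\|\rho\|+\|\Psi r\|\big)^2\le E+C_0\delta F$$
for a universal $C_0\ge1$. By (3), Lemma 4 and $G\lesssim\delta^{-3}$,
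$$\operatorname{cost}(Y)\lesssim\delta^{-7}F/\lambda^2=\delta^{-7}J\,(K+E/\tau).$$
Taking $\delta=\varepsilon/C_0$ proves both inequalities. The last statement of the theorem follows by taking the infimum over paths of cost at most $K$. ∎

### B.4 Proof of Theorem 3

Primes denote the other run. We first show that two runs with small total error have similar gradients.

**Lemma 6 (Stability).** Under Assumption 2,
$$\Big(\frac1n\sum_{i,t}\|g_{i,t}-g'_{i,t}\|^2\Big)^{1/2}\le2L\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}\big).$$

*Proof.* Bars denote averages over workers. Put
$$\omega_t=\bar e_t-\bar e'_t,\qquad u_t=x_t-x'_t-\omega_t,\qquad \nu_t=\bar g_t-\bar g'_t,\qquad \alpha_t^2=\frac1n\sum_i\|g_{i,t}-g'_{i,t}\|^2 .$$
By (1), $u_0=0$ and $u_{t+1}=u_t-\gamma\nu_t$. Also $\|\nu_t\|\le\alpha_t$.

A convex $L$-smooth function $l$ satisfies $\langle\nabla l(x)-\nabla l(x'),x-x'\rangle\ge\|\nabla l(x)-\nabla l(x')\|^2/L$ [27, Theorem 2.1.5]. Averaging over workers gives $\langle\nu_t,u_t+\omega_t\rangle\ge\alpha_t^2/L$. With $\gamma\le1/L$, it follows that
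$$\|u_{t+1}\|^2\le\|u_t\|^2-\frac\gamma L\alpha_t^2+2\gamma\alpha_t\|\omega_t\| .$$
Summing gives $\sum_t\alpha_t^2\le2L\sum_t\alpha_t\|\omega_t\|$. Now use Cauchy–Schwarz and $\|\omega\|\le\sqrt{\mathcal E}+\sqrt{\mathcal E'}$. ∎

Next we turn the other run into a competitor on our own streams. Let $\eta=\varepsilon/10$ and $m=\lceil\eta/(2\gamma L)\rceil$. Put $W_i=S_i-S'_i$, with $W_{i,-1}=0$. Let $\widetilde W_i$ equal $W_i$ at times $-1,m-1,2m-1,\dots$, and hold its last value in between. Then
$$\operatorname{cost}(\widetilde W_i)\le DT/m\le20\gamma LTD/\varepsilon .$$

Between two such times, $W_{i,t}-\widetilde W_{i,t}$ is nonzero for at most $m-1$ values of $t$. Each value is a sum of at most $m-1$ increments $\gamma(g_{i,s}-g'_{i,s})$ from that block. Cauchy–Schwarz and Lemma 6 give
$$\Big(\frac1n\sum_i\|W_i-\widetilde W_i\|^2\Big)^{1/2}\le2(m-1)\gamma L\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}\big)\le\eta\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}\big).$$

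Take $Z_i=Y'_i+\widetilde W_i$. These paths have average cost at most $\mathcal K^+$. Since $S_i-Z_i=(S'_i-Y'_i)+(W_i-\widetilde W_i)$, their average error $\bar E$ satisfies
$$\sqrt{\bar E}\le\sqrt{\mathcal E'}+\eta\big(\sqrt{\mathcal E}+\sqrt{\mathcal E'}\big).\tag{8}$$

Let $R^2=\mathcal E'+\varepsilon\tau\mathcal K^+$. Averaging Theorem 2 over workers gives $\mathcal E\le(1+\varepsilon)(\bar E+\varepsilon\tau\mathcal K^+)$. By (8) and the triangle inequality in $\mathbb R^2$,
$$\sqrt{\mathcal E}\le\sqrt{1+\varepsilon}\,\big((1+\eta)R+\eta\sqrt{\mathcal E}\big).$$
Because $\varepsilon\le\frac12$,
$$\mathcal E\le(1+\varepsilon)\Big(\frac{1+\eta}{1-1.25\eta}\Big)^2R^2\le(1+\varepsilon)(1+0.51\varepsilon)R^2\le(1+2\varepsilon)R^2 .$$
Now (8) gives $\bar E\le2R^2$. The cost bound of Theorem 2 then yields
$$\mathcal K\le A\big(\mathcal K^++2R^2/\tau\big)\le2A\big(\mathcal K^++\mathcal E'/\tau\big).\qquad∎$$

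### B.5 Proof of Theorem 4

We use two standard facts about singular values, listed in decreasing order [26, Chapter 3].

- **Weyl.** If $\operatorname{rank}\Gamma\le k$, then $\sigma_{j+k}(X+\Gamma)\le\sigma_j(X)$.
- **Mirsky.** $\sum_j|\sigma_j(X)-\sigma_j(X')|\le\|X-X'\|_*$.

The bound on $\|S_t-Y_t\|_{\rm op}$ is immediate for both rules. Let $\Omega_t=Z_t-Y_t$, so $\Omega_{-1}=0$. At a fixed time $t$, write
$$\Delta=\Delta_t,\qquad \Gamma=Z_t-Z_{t-1},\qquad N=Z_t-S_t,\qquad e=S_t-Y_t .$$
Let $r=\operatorname{rank}\Delta$ and $k=\operatorname{rank}\Gamma$. Then $\|N\|_{\rm op}\le\kappa$ and
$$\Omega_t=e+N=\Omega_{t-1}+\Gamma-\Delta .$$

**(i)** Use the potential $\Phi(X)=\sum_j\min\{\sigma_j(X),\lambda\}$. By Weyl's inequality,
$$\Phi(\Omega_{t-1}+\Gamma)\le\Phi(\Omega_{t-1})+\lambda k .$$
By Mirsky's inequality, $\Phi$ is 1-Lipschitz in the nuclear norm.

Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $\Delta$. Put $N_0=P^\perp NQ^\perp$. Then $N-N_0=PN+P^\perp NQ$ has nuclear norm at most $2r\kappa$.

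The matrices $\Delta$ and $e+N_0$ have orthogonal column spaces and orthogonal row spaces. Every nonzero singular value of $\Delta$ is at least $\lambda$. Therefore
$$\begin{aligned}\Phi(\Omega_{t-1}+\Gamma)=\Phi(\Delta+e+N)&\ge\Phi(\Delta+e+N_0)-2r\kappa\\&=r\lambda+\Phi(e+N_0)-2r\kappa\\&\ge\Phi(\Omega_t)+r(\lambda-4\kappa).\end{aligned}$$
Thus $(\lambda-4\kappa)r\le\lambda k+\Phi(\Omega_{t-1})-\Phi(\Omega_t)$. Sum over $t$, using $\Phi(0)=0$ and $\Phi\ge0$.

**(ii)** Put $\beta=\lambda+\kappa$. At all times $\|\Omega_t\|_{\rm op}\le\beta$, so $\|\Gamma-\Delta\|_{\rm op}\le2\beta$.

Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ consists of its $\min\{k,r\}$ largest singular components. By Weyl's inequality, $\|\Delta''\|_{\rm op}\le2\beta$. So $\Gamma-\Delta'$ has rank at most $2k$ and spectral norm at most $4\beta$. This gives
$$\langle\Omega_t,\Gamma-\Delta'\rangle\le8k\beta^2 .$$
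For each transmitted component, $u_j^\top\Omega_tv_j=\kappa+u_j^\top Nv_j\ge0$. Hence $\langle\Omega_t,\Delta''\rangle\ge0$.

The nonzero singular values of $\Delta$ are at least $\lambda-\kappa$, so Weyl's inequality also gives $\|\Gamma-\Delta\|^2\ge(r-k)(\lambda-\kappa)^2$. Consequently,
$$\|\Omega_t\|^2-\|\Omega_{t-1}\|^2=2\langle\Omega_t,\Gamma-\Delta\rangle-\|\Gamma-\Delta\|^2\le16k\beta^2-(r-k)(\lambda-\kappa)^2 .$$
The left sides have a nonnegative sum over $t$, which proves the claim. ∎

### B.6 Proof of Theorem 1

Let $R=\lceil16b\rceil$ and $N=\lfloor\log_R(T/2K)\rfloor$. Fix a unit vector $v$ with $c(v)=1$.

The stream starts from zero and has $K$ epochs. Each epoch has stages $j=1,\dots,N$, of lengths $R^j$. At the start of stage $j$, the stream moves by $\pm R^{-j/2}v$ with an independent uniform sign. It is constant at all other times. The epochs occupy at most $2KR^N\le T$ iterations.

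A clairvoyant path can jump, at the start of each epoch, to that epoch's final value. This costs at most $K$ in total. Its distance from the stream in stage $j$ is at most $\sum_{i>j}R^{-i/2}\le2R^{-(j+1)/2}$. Each stage therefore contributes at most $4/R$ to its error, and
$$\operatorname{OPT}(K)\le E:=4KN/R .$$

The position of an online path just before a stage is independent of that stage's sign. With probability at least $\frac12$, it is at distance at least $R^{-j/2}$ from the new value. In that event the compressor either sends a nonzero message during the stage, at cost at least one, or incurs error at least one. Summing over stages,
$$\mathbb E\operatorname{err}(Y)+\mathbb E\operatorname{cost}(Y)\ge KN/2 .$$
Since $bE\le KN/4$, the claim follows. ∎

## Appendix C. How to choose $\tau$?

Suppose we are given a budget $K>0$ and an error level $E_0>0$ that is considered negligible, but no estimate of $\operatorname{OPT}(K)$.

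Proceed in phases $j=0,1,\dots$. In phase $j$, run a fresh copy of Algorithm 1 with $\tau_j=2^jE_0/K$ on the remaining values $S_t$, and follow its path. If the copy's next message would raise its own cost above $2AK$, discard the copy and start phase $j+1$ at the same iteration.

**Corollary 2.** On every stream, with $E=\max\{\operatorname{OPT}(K),E_0\}$, this compressor satisfies
$$\operatorname{err}(Y)\le(1+5\varepsilon)E,\qquad \operatorname{cost}(Y)\le4AK\big(2+\log_2(E/E_0)\big).$$

*Proof.* Fix $Z$ with $\operatorname{cost}(Z)\le K$, and let $E_Z=\max\{\operatorname{err}(Z),E_0\}$. By subadditivity, the restriction of $Z$ to any time interval has cost at most $K$, including its first jump from zero.

If copy $j$ is discarded, Theorem 2 gives $2AK<A(K+E_Z/\tau_j)$, so $\tau_j<E_Z/K$. Hence every phase has $\tau_j\le2E_Z/K$. There are at most $2+\log_2(E_Z/E_0)$ phases, and $\sum_j\tau_j\le4E_Z/K$.

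Apply Theorem 2 on the disjoint time intervals in which the copies are followed:
$$\operatorname{err}(Y)\le(1+\varepsilon)\operatorname{err}(Z)+\varepsilon K\sum_j\tau_j\le(1+5\varepsilon)E_Z .$$
Each copy spends at most $2AK$. Removing its last value at a restart costs at most another $2AK$, again by subadditivity. Taking the infimum over $Z$ completes the proof. ∎
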